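# A Zero–One Law for Aligning Proper Scores with Downstream Value by Randomized Transformations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Evaluation alignment turns a proper scoring rule into a proxy for a downstream loss by transforming its inputs and rescaling its output. We determine how far this can go for finite decision tasks with losses in $[0,1]$, when the input transformation may be arbitrary and randomized and the offset may depend on the outcome. Every base score with finite entropy obeys a zero–one law. In the first case, it can be aligned with every task to any accuracy, away from ties between actions. In the second, there is $c>0$ such that, for every large $K$, one $K$-action task defeats all its transformations: each rates a calibrated forecaster with loss at least $1-K^{-c}$ no worse than one with loss at most $K^{-c}$. The CRPS plus a misclassification term falls in the first case. The CRPS itself, kernel scores, the logarithmic score and all other scores built from binary ones fall in the second. For strictly proper scores in that family, the largest reversal is $1-K^{-1/2}$, up to logarithmic factors in the second term. For strictly proper kernel scores and square $K\ge9$, it is exactly $(\sqrt K-1)/(\sqrt K+1)$, and no strictly proper base score does worse.

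## 1 Introduction

Forecasts are usually compared by a general-purpose score and then used for a specific decision. Shahroudi, Komisarenko and Kull [1] proposed to reconcile the two by *evaluation alignment*. They fix a proper base score and learn a monotone transformation of its inputs, together with an affine map of its output, so that the result matches the downstream loss. They prove that alignment can be perfect within a family of threshold-weighted scores. They also give one pair of scores for which it cannot be perfect. The base score is left as a design choice, and their experiments use the continuous ranked probability score (CRPS).

A toy example shows what a learned transformation can miss. There are three equally likely outcomes. Forecaster $B$ is told one of the two outcomes that will not occur, chosen at random. Forecaster $C$ is told the outcome with probability $1/3$ and nothing otherwise. Both report their posteriors. The forecast probability of any event has $4/3$ times as much variance under $C$ as under $B$, so the CRPS prefers $C$ under every positive threshold weighting. Yet a user who must name an outcome that will not occur never fails with $B$, and fails with probability $2/9$ with $C$.

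This raises two questions:

1. How large can such a reversal be if the transformations are made far more flexible?
2. Can a different base score prevent it?

Existing studies give qualitative or task-specific answers. Schneider et al. [2] show that several named metrics do not exactly preserve the ranking induced by certain families of decisions. Plaud et al. [3] tailor a score to one task by matching curvature. For binary outcomes, two-action decisions generate the proper scores [4], and Murphy and Ehrendorfer [5] relate the Brier score to value in the cost–loss problem. With more outcomes, superiority in all two-action problems does not imply superiority in all problems [6–8]. Likewise, the "less noisy" order of channels, which corresponds to the logarithmic score, is weaker than Blackwell's order [9]. We are not aware of an earlier dichotomy covering all base scores, or of sharp bounds in the number of actions.

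This paper makes four contributions. The first three concern finite tasks with losses in $[0,1]$ and randomized transformations.

1. We prove that the largest reversal is either zero for every $K$ or tends to one at a polynomial rate. We give a criterion and an explicit strictly proper score of the first kind.
2. We find the exact largest reversal for strictly proper kernel scores when $K\ge9$ is a square. By this measure the CRPS is a worst possible strictly proper base.
3. We construct a pair of forecasters that all scores built from binary ones misjudge by $1-O(K^{-1/2}\log^4K)$. The exponent is optimal. This covers the whole family of [1, Lemma 2].
4. For a newsvendor with demand in $[0,1]$, we find the exact worst-case cost of choosing between calibrated forecasters by the CRPS. No transformed kernel score lowers it.

Section 2 fixes the setting and Section 3 proves the zero–one law. Section 4 treats the standard scores, Section 5 treats the newsvendor, and Section 6 concludes. Two proofs are deferred to the Appendix.

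## 2 Preliminaries

Scores are losses, so smaller is better. We write $[n]=\{1,\dots,n\}$ and $Pf=\mathbb E_{Y\sim P}f(Y)$.

***Base score.*** This is a proper scoring rule $L$ on a convex class $\mathcal P$ containing at least two distributions [10]. We assume that $L(P,Q)=\mathbb E_{z\sim Q}L(P,z)$ exists in $(-\infty,\infty]$ and that the entropy $H(P)=L(P,P)$ is finite. The entropy is concave, and it is strictly concave if $L$ is strictly proper. The CRPS has entropy $\int F(1-F)$, where $F$ is the distribution function.

***Downstream task.*** Except in Section 5, a task consists of a finite outcome set $\mathcal Y$, a set of $K$ actions and a loss $\pi(a,y)\in[0,1]$. For a forecast $P$ with Bayes act $a^\star(P)$, the downstream score and Bayes risk are
$$s^d(P,y)=\pi(a^\star(P),y),\qquad R(P)=\min_aP\pi(a,\cdot).$$
The forecast has *margin* $\gamma$ if every other action has expected loss at least $R(P)+\gamma$.

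***Proxy.*** A *transformation* $\nu$ assigns a distribution $\nu_y\in\mathcal P$ to each outcome. Put $P\nu=\sum_yP(y)\nu_y$. A *proxy* is a score
$$S(P,y)=\alpha\,L(P\nu,\nu_y)+\beta(y),\qquad\alpha>0 .$$
It is proper, with entropy $H_S(P)=\alpha H(P\nu)+P\beta$. The offset $\beta$ cancels whenever two forecasters are compared on the same outcomes.

The model of [1] is the case where $\beta$ is constant and the $\nu_y$ are point masses that increase with $y$. Our class also contains non-monotone maps, chaining functions with multivariate values [11], and added noise. If $L$ requires densities, replace outcome $j$ by the uniform distribution on $[j,j+1)$. A deterministic map of the line then acts on mean scores as a transformation in our sense.

***Calibrated forecaster.*** This is a random forecast $P$, taking finitely many values, such that the outcome has conditional law $P$. Its *prior* is $\mathbb EP$. Reporting the posterior given any finite signal yields a calibrated forecaster. Two forecasters with the same prior can be run on the same outcomes. A forecaster $B$ has mean proxy score $\mathbb E_BH_S(P)$ and mean downstream loss $R(B):=\mathbb E_BR(P)$.

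***Reversal.*** For calibrated forecasters with the same prior, write $C\succeq_LB$ if every proxy rates $C$ at least as well as $B$. Equivalently,
$$\mathbb E_CH(P\nu)\le\mathbb E_BH(P\nu)\quad\text{for all }\nu .$$
The *largest reversal* is
$$\Gamma_K(L)=\sup\{R(C)-R(B):\ C\succeq_LB\},$$
where the supremum also ranges over all $K$-action tasks. It is non-decreasing in $K$, because actions can be duplicated. A lower bound on $\Gamma_K$ applies even to a proxy fitted with full knowledge of the task and both forecasters.

## 3 A Zero–One Law for Evaluation Alignment

We first explain why the transformations need to be enlarged. A *threshold score* has the form $\int w(x)\,k(F(x),\mathbf 1\{z\le x\})\,dx$, with $w\ge0$ and $k$ a proper binary loss. The CRPS and the scores of [1, Lemma 2] have this form. With monotone maps, they guarantee nothing beyond what an arbitrary choice guarantees.

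**Proposition 1.** *Any two calibrated forecasters with the same prior satisfy $R(C)-R(B)\le1-1/K$. This bound is approached by pairs that tie under every threshold score and every deterministic non-decreasing $\nu$.*

*Proof.* Let $M(y)=\max_a(1-\pi(a,y))$. Then $PM/K\le1-R(P)\le PM$, which gives the bound.

For the example, split $[NK]$ into $N$ consecutive blocks of size $K$. The task is to guess the position of the outcome within its block, under zero–one loss. For $r\in[K]^N$, let $P_r$ put mass $1/N$ on position $r_j$ of block $j$. Forecaster $B$ draws one uniform value for all the $r_j$, while $C$ draws them independently. The mass of an initial segment depends on at most one $r_j$, so it has the same law under both. Hence all the stated proxies tie. However, $R(B)=0$ and $R(C)\to1-1/K$ as $N\to\infty$. ∎

A reversal limits both distance-based and rank-based measures of alignment.

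**Lemma 2.** *Suppose that $C\succeq_LB$ and $R(C)-R(B)=\Delta>0$.*

1. *On instances drawn equally from $B$ and $C$, every finite sum $S$ of proxies has $\mathbb E|S-s^d|\ge\Delta/2$ and $\mathbb E(S-s^d)^2\ge\Delta^2/4$.*
2. *If $L$ is strictly proper, there are arbitrarily long lists of calibrated forecasters whose downstream ranking is exactly reversed by every proxy with $\nu$ non-constant on the support of the prior.*

*Proof.* Part 1 follows from $\mathbb E_B(S-s^d)-\mathbb E_C(S-s^d)\ge\Delta$.

For part 2, modify each forecaster with a small probability $\varepsilon$, letting $B$ report the prior and $C$ report the true outcome. Strict concavity of $H$ makes each such proxy strictly prefer $C$. The downstream gap remains at least $\Delta-2\varepsilon$. Now mix the two forecasters in different proportions. ∎

The constant proxy $1/2$ always has squared error at most $1/4$. So when $\Delta$ is close to one, fitting a proxy gains almost nothing over a constant.

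**Theorem 3.** *Every base score $L$ satisfies exactly one of the following.*

**(U)** *For every task and all $\varepsilon,\gamma>0$, some proxy $S$ satisfies $|H_S(P)-R(P)|\le\varepsilon$ for all $P$, and*
$$|S(P,y)-s^d(P,y)|\le\varepsilon$$
*for all $y$ and all $P$ with margin $\gamma$. In particular, $\Gamma_K(L)=0$ for all $K$.*

**(F)** *There is $c>0$ such that, for every large $K$, some $K$-action task and some pair $C\succeq_LB$ have $R(C)-R(B)\ge1-K^{-c}$.*

One sequence of constants decides which case holds. Let $n\ge2$, and let the simplex on $[n]$ have vertices $e_j$ and centre $u$. The region $T_i$ where $p_i$ is the smallest coordinate is a simplex with vertices $u$ and $e_j$, $j\ne i$. Let $b_i$ be its barycentre. The $i$-th coordinate of $b_i$ is $1/n^2$, and the $b_i$ average to $u$.

For $Q_1,\dots,Q_n\in\mathcal P$, put
$$Q_p=\sum_jp_jQ_j,\qquad g(p)=H(Q_p)-\sum_jp_jH(Q_j).$$
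The function $g$ is concave and vanishes at the vertices. Let $\lambda_n$ be the largest $\lambda\le1$ such that
$$\frac1n\sum_ig(b_i)\ge\lambda\,g(u)\quad\text{for all }Q_1,\dots,Q_n.\tag{1}$$
Concavity gives $\lambda_n\ge1/n$. We will show that (U) holds exactly when $\lambda_n=1/n$ for all $n$.

We also need independent repetitions. Let $B^m$ be the forecaster on $\mathcal Y^m$ that reports the product of $m$ independent forecasts of $B$. The next lemma adapts the known tensorization of the less noisy order [12].

**Lemma 4.** *If $C\succeq_LB$, then $C^m\succeq_LB^m$.*

*Proof.* Fix a transformation $\nu$ on $\mathcal Y^m$ and all factors of a product forecast except one. The map $P\mapsto(P_1\otimes\dots\otimes P\otimes\dots\otimes P_m)\nu$ has the form $P\mapsto P\nu'$ for a transformation $\nu'$ on $\mathcal Y$. So replacing one factor $B$ by $C$ cannot increase the mean entropy. Replace the factors one at a time. ∎

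*Proof of Theorem 3.* The cases exclude each other, so it suffices to prove the following two implications.

**A. If $\lambda_n>1/n$ for some $n$, then (F) holds.** Take $\mathcal Y=[n]$ and $\lambda=\lambda_n$. Let $B$ report a uniformly chosen $b_i$. Let $C$ report $u$ with probability $\lambda$ and a uniformly chosen vertex otherwise. Both have prior $u$, and (1) says that $C\succeq_LB$. By Lemma 4, $C^m\succeq_LB^m$.

Take the action set $[n]^m$ and let $X=\#\{j:a_j=y_j\}$. Put $\eta=\frac12(\lambda/n-1/n^2)>0$ and
$$\pi(a,y)=\mathbf 1\{X>m(1/n^2+\eta)\}.$$
Under $B^m$, choosing $a_j=i$ when factor $j$ is $b_i$ gives $X\sim\mathrm{Bin}(m,1/n^2)$. Under $C^m$, for any decision rule, the coordinates with forecast $u$ alone contribute a $\mathrm{Bin}(m,\lambda/n)$ count to $X$. Hoeffding's inequality gives
$$R(B^m)\le e^{-2m\eta^2},\qquad R(C^m)\ge1-e^{-2m\eta^2}.$$
Taking $m=\lfloor\log_nK\rfloor$ proves (F) for any $c<2\eta^2/\ln n$.

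**B. If $\lambda_n=1/n$ for all $n$, then (U) holds.** A one-action task is matched by a constant $\nu$ and a suitable offset, so let $K\ge2$. Fix $0<\delta<1$. Choose $Q_1,\dots,Q_K$ that violate (1) for $\lambda=1/K+\delta/K^2$. Then $g(u)>0$, and we put $\bar g=g/g(u)$.

On $T_i$, the function $\bar g(p)-Kp_i$ is concave and vanishes at the vertices, so it is non-negative. The values $\bar g(b_i)-1/K$ sum to at most $\delta/K$, so each is at most $\delta/K$. For any $p\in T_i$ we can write $b_i=p/K+(1-1/K)p'$ with $p'\in T_i$. Concavity therefore gives
$$0\le\bar g(p)-K\min_ip_i\le\delta\quad\text{for all }p.\tag{2}$$

We now embed the task. Let $\bar\pi(y)$ be the average of $\pi(a,y)$ over actions, and define probability vectors $q_y$ by
$$Kq_y(a)=1+\tfrac12\bigl(\pi(a,y)-\bar\pi(y)\bigr)\in[\tfrac12,\tfrac32].$$
Set $\nu_y=Q_{q_y}$. For a forecast $P$, let $p=\sum_yP(y)q_y$ and $a=a^\star(P)$. Then $P\nu=Q_p$ and $p\in T_a$. Define
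$$\ell_p(r)=\frac{L(Q_p,Q_r)-\sum_jr_jH(Q_j)}{g(u)}.$$
This is a finite affine function of $r$, because $H(Q_p)$ is finite and all $p_j>0$. By propriety, $\ell_p\ge\bar g$, with equality at $p$. Our proxy is
$$S(P,y)=2\ell_p(q_y)-2+\bar\pi(y).$$

With $e(r)=\ell_p(r)-Kr_a$, we have
$$S(P,y)-s^d(P,y)=2e(q_y),\qquad H_S(P)-R(P)=2e(p)\in[0,2\delta],$$
where the last inclusion is (2).

Suppose that $P$ has margin $\gamma$, where we may assume $\gamma\le1$. Then $K(p_{a'}-p_a)\ge\gamma/2$ for $a'\ne a$. Each coordinate of $K(q_y-p)$ has absolute value at most one. So both points $p\pm\frac\gamma4(q_y-p)$ lie in $T_a$, where $e\ge0$. Since $e$ is affine, $|e(q_y)-e(p)|\le4\delta/\gamma$. Thus $|S(P,y)-s^d(P,y)|\le10\delta/\gamma$.

Finally, any pair $C\succeq_LB$ has $\mathbb E_CH_S\le\mathbb E_BH_S$, and hence $R(C)-R(B)\le2\delta$. Since $\delta$ was arbitrary, (U) follows. ∎

Case (U) uses a single transformation, whereas the failure in (F) extends to sums of proxies. Summing several transformed scores therefore cannot move a base score from (F) to (U). A small change to the base score can.

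**Proposition 5.** *Let $j(P)$ be the smallest integer $j$ maximizing $P([j,j+1))$. On distributions with finite mean, the score*
$$L(P,z)=\mathrm{CRPS}(P,z)+\mathbf 1\{\lfloor z\rfloor\ne j(P)\}$$
*is strictly proper and satisfies (U).*

*Proof.* The first term is strictly proper and the second is proper. For $0<\varepsilon\le1/n$, let $Q_j$ put mass $(1+\varepsilon)/n-\varepsilon\mathbf 1\{i=j\}$ on each $i\in[n]$. At $Q_p$, the second term has entropy $1-(1+\varepsilon)/n+\varepsilon\min_ip_i$. The CRPS entropy is a quadratic polynomial in $p$ whose quadratic part is $O(\varepsilon^2)$. Hence $g(p)=\varepsilon\min_ip_i+O(\varepsilon^2)$. As $\varepsilon\to0$, we get $g(b_i)/g(u)\to1/n$, so $\lambda_n=1/n$. ∎

## 4 Sharp Limits for Standard Scores

### 4.1 Kernel Scores

Call $L$ *quadratic* if $p\mapsto H(Q_p)$ is always a polynomial of degree at most two. Kernel scores are quadratic, including the CRPS and the energy, Brier and inverse multiquadric scores. Put
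$$\kappa_K=\frac{\sqrt K-1}{\sqrt K+1}.$$

**Theorem 6.** *Let $K\ge9$.*

1. *Every $K$-action task has a quadratic proper score such that choosing by it between calibrated forecasters with the same prior costs at most $\kappa_K$.*
2. *Every strictly proper $L$ has $\Gamma_K(L)\le\kappa_K$.*
3. *If $K$ is a square, one task and one pair of forecasters give $\Gamma_K(L)\ge\kappa_K$ for all quadratic $L$.*

*Thus a strictly proper quadratic score has $\Gamma_K=\kappa_K$ for square $K\ge 9$, and $\Gamma_K=1-(2+o(1))/\sqrt K$ in general.*

*Proof.* **Part 1.** Let $U$ be uniform on $[0,1]$ and independent of $Y$. Define the random set $J=\{a:1-\pi(a,Y)>U\}$. Then $V(P):=1-R(P)=\max_a\Pr_P(a\in J)$. With $0/0=0$, put
$$f_a(y)=\mathbb E\Bigl[\frac{\mathbf 1\{a\in J\}}{\sqrt{|J|}}\Bigm|Y=y\Bigr],\qquad G(P)=\sum_a(Pf_a)^2 .$$
We use the score $\sum_a(Pf_a-f_a(y))^2$, whose entropy is a linear function minus $G$. It suffices to show that $0\le V-G\le\kappa_K$.

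By Cauchy–Schwarz, $(Pf_a)^2\le V\,\mathbb E[\mathbf 1\{a\in J\}/|J|]$. Summing over $a$ gives $G\le V$.

For the other direction, assume $V>0$ and let $x=Pf_{a^\star(P)}\in(0,V]$. Cauchy–Schwarz also gives
$$V^2\le x\,\mathbb E\sqrt{|J|}=x\sum_aPf_a .$$
So the remaining $K-1$ values $Pf_a$ sum to at least $V^2/x-x\ge0$. Therefore
$$G\ge x^2+\frac{(V^2/x-x)^2}{K-1}=\frac{Kx^2+V^4/x^2-2V^2}{K-1}\ge\frac{2V^2}{\sqrt K+1}.$$
For $K\ge9$, the function $V-2V^2/(\sqrt K+1)$ increases on $[0,1]$. Its value at $1$ is $\kappa_K$.

**Part 2.** By part 1, it suffices to show that $C\succeq_LB$ implies
$$\mathbb E_C(Pf)^2\ge\mathbb E_B(Pf)^2\quad\text{for all }f.\tag{3}$$
Take $Q_0\ne Q_1$ in $\mathcal P$ and let $\psi(x)=H((1-x)Q_0+xQ_1)$. Let $\chi$ be a smooth probability density supported in $[\frac14,\frac34]$. The function $\Psi(t)=\int\psi(x+t)\chi(x)\,dx$ is smooth and strictly concave for $|t|<\frac14$. Hence $\Psi''(t_0)<0$ for some such $t_0$.

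For small $\varepsilon$, let $\nu_y$ be the mixture that gives $Q_1$ the weight $x+t_0+\varepsilon f(y)$. Apply $C\succeq_LB$ and integrate against $\chi(x)$ to obtain
$$\mathbb E_C\Psi(t_0+\varepsilon Pf)\le\mathbb E_B\Psi(t_0+\varepsilon Pf).$$
The terms of order zero and one in $\varepsilon$ agree. The terms of order two give (3).

**Part 3.** Write $K=d^2$. The outcome is a uniformly random $d$-element subset of $[K]$, and $\pi(a,y)=\mathbf 1\{a\notin y\}$. Forecaster $B$ sees a random element of $Y$. Forecaster $C$ sees $Y$ with probability $1/(d+1)$ and nothing otherwise. Then
$$R(B)=0,\qquad R(C)=\frac d{d+1}\Bigl(1-\frac1d\Bigr)=\kappa_K .$$

A concave quadratic on a simplex is an affine function minus a sum of squares of linear functions. So it remains to check (3), and we may assume that $f$ has mean zero. Let $\bar f(a)=\mathbb E[f(Y)\mid a\in Y]$ and $v=\frac1K\sum_a\bar f(a)^2=\mathbb E_B(Pf)^2$. The variable $\frac1d\sum_{a\in Y}\bar f(a)$ is the mean of a sample without replacement. It has mean zero and variance $\frac{K-d}{d(K-1)}v=\frac v{d+1}$. Hence
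$$v=\mathbb E\Bigl[f(Y)\,\frac1d\sum_{a\in Y}\bar f(a)\Bigr]\le\sqrt{\mathbb Ef^2\cdot\frac v{d+1}} .$$
This gives $v\le\mathbb Ef^2/(d+1)=\mathbb E_C(Pf)^2$. ∎

### 4.2 Scores Built from Binary Scores

Call $L$ *binary-built* if, for all $Q_1,\dots,Q_n$, there is an absolutely convergent representation
$$H(Q_p)=\int\varphi_\omega(p\cdot f_\omega)\,\sigma(d\omega),$$
with a positive measure $\sigma$, vectors $f_\omega\in\mathbb R^n$ and concave univariate functions $\varphi_\omega$. This class contains:

- all quadratic scores;
- threshold, quantile and interval scores, where $p\cdot f_\omega$ is a value of the distribution function;
- logarithmic and power scores, where it is a value of the density;
- the spherical score, since a Euclidean norm is a multiple of the Gaussian average of absolute linear forms.

These scores can depend on the whole law of each $Pf$, whereas quadratic scores see only its first two moments. In the worst case, this gains at most a polylogarithmic factor.

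**Theorem 7.** *There is an absolute constant $c_0$ with the following property. For every large $K$, there are a $K$-action task and calibrated forecasters $B,C$ with the same prior such that:*

1. *$C$ is at least as good as $B$ in every two-action decision problem;*
2. *$C\succeq_LB$ for every binary-built $L$;*
3. *$R(C)-R(B)\ge1-c_0K^{-1/2}\log^4K$.*

The proof is in Appendix A.1. Together with Theorem 6, it shows that every strictly proper binary-built score satisfies, for large $K$,
$$\frac2{\sqrt K+1}\le1-\Gamma_K(L)\le\frac{c_0\log^4K}{\sqrt K}.$$

Outside this class, the exponent in Theorem 3 must depend on the base score.

**Proposition 8.** *Let $r\ge2$. The pseudo-spherical score on finitely supported distributions on $\mathbb N$, with entropy $-\|P\|_r$, satisfies (F) and has $\Gamma_K\le1-K^{-1/r}$.*

The proof is in Appendix A.2.

## 5 Inventory Optimization as Downstream

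The tasks above are designed to be hard. We now turn to the newsvendor, the real-data task of [1], with fixed prices and with demand and orders in $[0,1]$. Up to scale and a term depending only on demand, its loss is
$$\pi(a,y)=\tau(y-a)_++(1-\tau)(a-y)_+ ,$$
where $\tau$ is the critical ratio. By reflection, assume $0<\tau\le\frac12$. The largest possible Bayes risk is $\tau(1-\tau)$. Put
$$\Lambda(\tau)=\begin{cases}(1-\tau)/(1+\tau)^2,&\tau\le\frac13,\\ 1/(8\tau),&\frac13\le\tau\le\frac12.\end{cases}$$

**Proposition 9.** *Choosing by the unweighted CRPS between calibrated forecasters with the same prior costs at most $\tau(1-\tau)\Lambda(\tau)$. Some pair with exactly this downstream gap ties under every proxy of every quadratic base score.*

The proof reduces to the cost–loss comparison studied in [5].

*Proof.* We have $R(P)=\tau(1-\tau)\int_0^1T(F(z))\,dz$, where $T(x)=\min\{x/\tau,(1-x)/(1-\tau)\}$. Put $b=4\Lambda/(1-\tau)^2$ and
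$$e(x)=b\Bigl(x-\frac{1+\tau}2\Bigr)^2-\frac{(\tau-x)_+}{\tau(1-\tau)} .$$
Then $T(x)-e(x)-bx(1-x)$ is affine.

We claim that $0\le e\le\Lambda$ on $[0,1]$. This is immediate on $[\tau,1]$. If $\tau\le\frac13$, then $e$ is convex on $[0,\tau]$, with $e(0)=0$, $e'(0)\ge0$ and $e(\tau)=\Lambda$. If $\tau\ge\frac13$, then $e(x)=b(x-\frac{3\tau-1}2)^2$ on $[0,\tau]$, where $|x-\frac{3\tau-1}2|\le\frac{1-\tau}2$. This proves the claim. Integrating at $x=F(z)$ and comparing the two forecasters gives the upper bound.

The function $e$ takes the values $0,\Lambda,0,\Lambda$ at
$$x_1=\max\{0,\tfrac{3\tau-1}2\},\qquad x_2=\tau,\qquad x_3=\tfrac{1+\tau}2,\qquad x_4=1 .$$
The third divided difference at these points has alternating coefficients and annihilates quadratics. It therefore yields a probability law on $\{x_1,x_3\}$ and one on $\{x_2,x_4\}$ with the same first two moments. Restrict demand to $\{0,1\}$, and let these be the laws of $P(\{0\})$ under $B$ and $C$, respectively. Every quadratic entropy has the same mean under both, and $R(C)-R(B)=\tau(1-\tau)\Lambda$. ∎

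The worst-case cost is thus a quarter of the largest Bayes risk at critical ratio $0.5$, and about $74\%$ of it at $0.1$ or $0.9$. Learning a chaining function does not reduce either figure.

## 6 Conclusion

For finite bounded tasks and randomized transformations, the base score determines the worst-case behaviour of evaluation alignment. Either it can emulate every task, or its proxies can all misjudge the same pair of calibrated forecasters by nearly the full range of the loss. The CRPS and the other binary-built scores are of the second kind.

These are worst-case results, and they are consistent with good alignment on a particular dataset. The positive case uses randomization and an outcome-dependent offset, and its scale $\alpha$ may be large. It does not show that the proxy is easy to learn. We also do not know whether the logarithmic factor in Theorem 7 can be removed.

## References

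[1] N. Shahroudi, V. Komisarenko and M. Kull. Aligning the evaluation of probabilistic predictions with downstream value. arXiv:2508.18251, 2025.

[2] A. Schneider, T. Rochussen, J. Stiller and V. Fortuin. Decision-aligned evaluation of uncertainty quantification. arXiv:2606.26990, 2026.

[3] R. Plaud et al. Tailoring strictly proper scoring rules for downstream tasks: an application to causal inference. arXiv:2606.03332, 2026.

[4] M. J. Schervish. A general method for comparing probability assessors. *Annals of Statistics*, 1989.

[5] A. H. Murphy and M. Ehrendorfer. On the relationship between the accuracy and value of forecasts in the cost–loss ratio situation. *Weather and Forecasting*, 1987.

[6] D. Blackwell. Equivalent comparisons of experiments. *Annals of Mathematical Statistics*, 1953.

[7] E. Torgersen. *Comparison of Statistical Experiments*. Cambridge University Press, 1991.

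[8] N. Bertschinger and J. Rauh. The Blackwell relation defines no lattice. *IEEE ISIT*, 2014.

[9] J. Körner and K. Marton. Comparison of two noisy channels. In *Topics in Information Theory*, 1977.

[10] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 2007.

[11] S. Allen, D. Ginsbourger and J. Ziegel. Evaluating forecasts for high-impact events using transformed kernel scores. *SIAM/ASA Journal on Uncertainty Quantification*, 2023.

[12] Y. Polyanskiy and Y. Wu. Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*, 2017.

## Appendix

### A.1 Proof of Theorem 7

Forecaster $B$ will occasionally learn one coordinate of a long random word. Forecaster $C$ will see a list of candidate words that contains the true one. A long list says little about any single coordinate. Nevertheless, we show that $C$ can reproduce every binary decision of $B$ exactly.

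Fix an integer $k\ge1$, and put
$$q=2^k,\qquad d=kq\le q^2,\qquad\mathcal T=\{1,2,4,\dots,q\}.$$
The outcome is uniform on $[q]^d$. A *cell* is a pair $(i,v)\in[d]\times[q]$, and a word $y$ *hits* it if $y_i=v$. A *$t$-list of $y$* has $y$ in a uniformly random position and independent uniform words in the other $t-1$ positions. The posterior given a list is its empirical distribution. We write $\mathbb E_y$ for expectation over lists of a fixed word $y$.

**Lemma 10.** *Let $A$ be a set of cells, let $N(y)$ count the cells of $A$ hit by $y$, and let $\mu=\mathbb EN=|A|/q$. There are functions $\Phi_t$ of $t$-lists, for $t\in\mathcal T$, with $0\le\Phi_t\le220kt$ and*
$$\sum_{t\in\mathcal T}\mathbb E_y\Phi_t=N(y)+\mu/d\quad\text{for every }y .$$

*Proof.* We may assume $0<\mu\le d$. The count $N$ is a sum of independent Bernoulli variables. Expanding $N^r$ and summing over one index at a time gives
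$$\mathbb EN^r\le\mu(\mu+1)\cdots(\mu+r-1)\le\mu^re^{r^2/(2\mu)}.\tag{4}$$
Let $h=\lceil6\mu\rceil+5k$. A union bound over sets of $h+1$ coordinates gives
$$\Pr(N>h)\le\frac{\mu^{h+1}}{(h+1)!}\le\mu\Bigl(\frac{e\mu}h\Bigr)^h\le\mu2^{-5k}\le\frac\mu{qd^2}.\tag{5}$$
We construct three functions.

*The bulk.* If $\mu<k$, set $\Phi'=0$. Otherwise choose $t\in\mathcal T$ with $t\le\mu/k<2t$, and define on $t$-lists
$$\Phi'(y^1,\dots,y^t)=\min\Bigl\{\mu\prod_{j=1}^t\frac{N(y^j)}\mu,\ 72\mu\Bigr\}\le144kt .$$
Put $D(y)=N(y)-\mathbb E_y\Phi'$. We claim that
$$0\le D\le N,\qquad D(y)\le72k\ \text{ whenever }N(y)\le h.\tag{6}$$
For $\mu<k$, this holds because $h\le11k$.

For $\mu\ge k$, let $W$ be a product of $t-1$ independent copies of $N/\mu$. Since $\mathbb EW=1$,
$$D(y)=\mathbb E\bigl(N(y)W-72\mu\bigr)_+\in[0,N(y)].$$
By (4), $\mathbb EW^{2k}\le e^{2k^2t/\mu}\le e^{2k}$. Also $h\le12\mu$. So $N(y)\le h$ implies
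$$D(y)\le12\mu\,\mathbb E(W-6)_+\le12\mu\,\frac{e^{2k}}{6^{2k-1}}\le72\mu\,4^{-k}\le72 .$$
This proves (6).

*The upper tail.* Let $D^+=D\,\mathbf 1\{N>h\}$, which takes values in $[0,d]$. On $q$-lists, define
$$\Phi''(y^1,\dots,y^q)=\min\Bigl\{\sum_jD^+(y^j),\ d\Bigr\}\le kq .$$
By (5), $q\,\mathbb ED^+\le\mu/d$. Hence
$$D^+(y)\le\mathbb E_y\Phi''\le D^+(y)+\mu/d.\tag{7}$$

*The remainder.* On $1$-lists, define
$$\Phi'''(y)=D(y)+\mu/d-\mathbb E_y\Phi'' .$$
By (6) and (7), $0\le\Phi'''\le72k+1$.

The three conditional means sum to $N(y)+\mu/d$. Let $\Phi_t$ be the sum of those functions that are defined on $t$-lists. The range bound follows from $144+1+73\le220$. ∎

**The forecasters.** Let $\rho=1/440$. With probability $\rho$, forecaster $B_0$ sees a cell $(i,v)$, and otherwise it sees nothing. The index $i$ is uniform. The value $v$ is set to $Y_i$ with probability $d/(d+1)$ and is drawn uniformly otherwise.

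Forecaster $C_0$ sees a $t$-list with probability $t/(2q)$, for each $t\in\mathcal T$. With the remaining probability $1/(2q)$, it sees nothing.

**Two-action problems.** Fix a set $A$ of cells. Given $Y=y$, forecaster $B_0$ sees a cell in $A$ with probability
$$\frac\rho{d+1}\bigl(N(y)+\mu/d\bigr).\tag{8}$$
Let $C_0$ reject when it sees nothing, and accept a $t$-list with probability
$$\frac\rho{d+1}\cdot\frac{2q}t\,\Phi_t\le\frac{440\rho d}{d+1}<1 .$$
By Lemma 10, its acceptance probability given $Y=y$ is exactly (8).

Now let $f$ have prior mean at most zero. Take $A$ to be the set of cells after which $B_0$ has $Pf>0$. Then
$$\mathbb E_{B_0}(Pf)_+=\mathbb E\bigl[f(Y)\mathbf 1\{B_0\text{ sees a cell in }A\}\bigr]=\mathbb E\bigl[f(Y)\mathbf 1\{C_0\text{ accepts}\}\bigr]\le\mathbb E_{C_0}(Pf)_+ .$$
If $f$ has positive mean, apply this to $-f$ and use $x_+=x+(-x)_+$. So the inequality holds for every $f$.

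On a finite set of reals, a concave function equals an affine function minus a non-negative combination of functions $(x-\theta)_+$. Therefore
$$\mathbb E_{C_0}\varphi(Pf)\le\mathbb E_{B_0}\varphi(Pf)\quad\text{for all }f\text{ and all concave }\varphi.\tag{9}$$

Set $m=440k$, $B=B_0^m$ and $C=C_0^m$. A linear function of a product forecast is linear in each factor. Replacing factors one at a time, as in Lemma 4, extends (9) to $B$ and $C$. A two-action Bayes risk is a linear function minus some $(Pf)_+$, which proves part 1. Integrating (9) proves part 2.

**The task.** The user chooses one of the $m$ words and one cell. The loss is zero if that word hits the cell, and one otherwise. There are $K_k=mdq=440k^2q^2$ actions. Choosing the first cell seen by $B$ gives
$$R(B)\le(1-\rho)^m+\frac1{d+1}\le\frac2q .$$

In a $t$-list, the number $Z$ of words hitting a given cell is $\mathrm{Bin}(t,1/q)$, so $\mathbb E2^Z\le e$. By Jensen's inequality, the expected maximum of these counts over all cells is at most $\log_2(edq)\le5k$. The expected largest posterior probability of a cell under $C_0$ is therefore at most
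$$\frac1{2q^2}+\sum_{t\in\mathcal T}\frac t{2q}\cdot\frac{5k}t\le\frac{6k^2}q .$$
Bounding the maximum over the $m$ words by the sum gives $1-R(C)\le2640k^3/q$. Hence
$$R(C)-R(B)\ge1-2642\,k^3/q .$$

For large $K$, choose the largest $k$ with $K_k\le K$ and duplicate actions as needed. Then $k\le\log_2K$. Since $K<K_{k+1}\le16K_k$, we also have $1/q\le84k/\sqrt K$. This proves part 3. ∎

### A.2 Proof of Proposition 8

**The upper bound.** Put $f_a=1-\pi(a,\cdot)$ and $V(P)=\max_aPf_a$. Let $\nu_y$ put mass $f_a(y)/K$ on each $a\in[K]$, and spread the remaining mass evenly over $N$ further points. Letting $N\to\infty$ shows that $C\succeq_LB$ implies $\mathbb E_CG\ge\mathbb E_BG$, where
$$G(P)=K^{-1/r}\|(Pf_a)_a\|_r .$$
Since $K^{-1/r}V\le G\le V$, we obtain $R(C)-R(B)\le1-K^{-1/r}$.

**Case (F) holds.** Let $w(x)=(1-x)Q_1+xQ_2$, let $v=Q_2-Q_1$, and let $\psi(x)=\|w(x)\|_r$. For $0<x<1$, Lagrange's identity gives
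$$\psi''=(r-1)\,\psi^{1-2r}\sum_{i<j}(w_iw_j)^{r-2}(w_iv_j-w_jv_i)^2,$$
where the indices range over the union of the two supports. The last factor does not depend on $x$. On $[\frac14,\frac34]$, the function $\psi$ and each $w_i$ vary by a factor of at most $3$. So $\psi''$ varies there by a factor of at most $3^{4r}$.

Suppose that $\lambda_2=\frac12$. By (2), for every small $\delta>0$, some $\bar g$ lies within $\delta$ of $2\min\{x,1-x\}$. Its second differences with step $\frac18$ are then $-\frac12+O(\delta)$ at $x=\frac12$ and $O(\delta)$ at $x=\frac38$. Up to a common factor, both are weighted averages of $\psi''$ over subintervals of $[\frac14,\frac34]$. Their ratio is therefore at most $3^{4r}$, which is a contradiction for small $\delta$. Hence $\lambda_2>\frac12$, and (F) holds. ∎
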